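\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathsf{N}}
\newcommand{\pack}{\mathsf{P}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\orb}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
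\DeclareMathOperator{\rank}{rank}

\title{Quantum minimum description of observables and gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum memory needed to program several observables or unitary
gates whose spectra and mixed moments are known. When the dimension $d$ tends
to infinity and the error then tends to zero, the optimal cost per $d^2$, less
an explicit universal term, converges to Voiculescu's multivariate microstate
free entropy. Its upper growth rate is the free entropy dimension. Both
statements hold for mean and for worst-case error, including the diamond norm.
For fixed $d$ and mean error, we find the cost of every compact smooth family
through its additive term, which consists of a volume and a constant depending
only on the number of parameters. These results give free entropy the role in
programming conjectured by Hayden, Maloney, Wang, and Yang, with twice the
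coefficient that it has for density matrices. We also prove a no-programming
bound for arbitrary families whose constants do not depend on the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite quantum memory cannot hold exact instructions for a continuum of
gates~\cite{NC}. Once an error is tolerated, the size of the smallest memory
measures the information in an operator. Hayden, Maloney, Wang, and
Yang~\cite{HMWY} computed the analogous cost for many copies of a density
matrix with known spectrum and called it the \emph{quantum minimum description
length} (QMDL). Up to a constant, it is one half of a finite-dimensional
version of Voiculescu's free entropy. In a companion letter~\cite{letter} they
conjectured that free entropy also governs the cost of programming other
operators, and that multivariate free entropy governs the cost of several
operators with known relations. We prove both statements for observables and
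for gates.

A \emph{target} is a tuple $X=(X_1,\ldots,X_k)$ of $d\times d$ matrices,
$d\ge2$, which are either all Hermitian (observables) or all unitary (gates).
A \emph{processor} has a finite-dimensional memory $M$, which includes any
classical register, and one operation on $\CC^d\otimes M$ for each index $i$.
For observables this is a measurement with finitely many real outcomes. For
gates it is a channel with output $\CC^d$. A \emph{program} is a state on $M$.
It may depend on $X$ in any way, but not on $i$, and it is used only once.
Loading it turns the $i$th operation into a measurement $\{E_i(y)\}$ or a
channel $\mathcal E_i$ on $\CC^d$.

Write $\tr=\Tr/d$, and let $\Phi_U$ be the projector onto
$d^{-1/2}\sum_jU\ket j\otimes\ket j$. The error of the $i$th operation is
\begin{equation}\label{eq:error}
e_i:=\begin{cases}
\tr\Delta_i,\qquad \Delta_i:=\sum_y(y-X_i)E_i(y)(y-X_i),&\text{for observables},\\[2pt]
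1-\Tr\bigl[\Phi_{X_i}\,(\mathcal E_i\otimes\mathrm{id})(\Phi_\id)\bigr],&\text{for gates}.
\end{cases}
\end{equation}
The first expression is the mean square deviation of the outcome from the
eigenvalue when the input is drawn uniformly from an eigenbasis of $X_i$. The
second is the process infidelity. The \emph{mean error} is $\frac1k\sum_ie_i$.
The \emph{worst-case error}, which is at least as large, is
$\max_i\|\Delta_i\|$ for observables and
$\max_i\frac12\|\mathcal E_i-\Ad_{X_i}\|_\diamond$ for gates. Here
$\|\Delta_i\|$ is Ozawa's squared error~\cite{Ozawa} on the worst input state,
and $\Ad_U$ is conjugation by $U$. For a compact family $S$ of targets, let
$Q(S,\eps)$ be the least $\log\dim M$ of a processor on which every $X\in S$
has a program of mean error at most $\eps$. Define $Q^{\rm w}(S,\eps)$ likewise
for worst-case error. Logarithms are in base two, and the empty family has
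cost $-\infty$.

The relations among several operators are recorded by their mixed moments. Let
$x=(x_1,\ldots,x_k)$ be a self-adjoint or unitary tuple in a von Neumann
algebra with a faithful normal tracial state $\tau$, and fix
$R>\max_i\|x_i\|$. The \emph{microstate space} $\Gamma_d(m,\gamma)$ consists
of the targets of the same type with $\|X_i\|\le R$ and
$|\tr w(X)-\tau(w(x))|\le\gamma$ for every word $w$ of length at most $m$ in
the entries and their adjoints. The QMDL rate of $x$ is
\begin{equation}\label{eq:rate}
\rate_x(\eps):=\inf_{m,\gamma}\ \limsup_{d\to\infty}\ \frac1{d^2}\,
Q\bigl(\Gamma_d(m,\gamma),\eps\bigr),
\end{equation}
and $\rate^{\rm w}_x$ is defined from $Q^{\rm w}$. Let $\chi(x)$ and
$\delta_0(x)$ be the microstate free entropy and free entropy
dimension~\cite{V2,V3}, recalled in Section~\ref{sec:free}.

\begin{thm}[Free entropy as the optimal memory rate]\label{thm:free}
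Let $x$ be any such tuple. Set $c=2\pi e$ for observables and $c=e^{-1/2}$ for
gates. Then, with the value $-\infty$ allowed,
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\left[\rate_x(\eps)-\frac k2\log\frac1{c\,\eps}\right]=\chi(x),
\qquad
\limsup_{\eps\to0}\frac{\rate_x(\eps)}{\frac12\log(1/\eps)}=\delta_0(x).
\end{equation}
Both identities also hold for $\rate^{\rm w}_x$.
\end{thm}

No regularity or independence of the $x_i$ is assumed. The order of limits is
part of the statement: the dimension grows at fixed error, as
in~\eqref{eq:rate}.

The results of~\cite{HMWY} concern the opposite regime, in which $d$ is fixed.
To describe it, define the distance between targets by
\begin{equation}\label{eq:dist}
\dist(X,Y)^2:=\frac1k\sum_i\tr(X_i-Y_i)^2
\qquad\text{or}\qquad
\frac1k\sum_i\bigl(1-|\tr X_i^\dagger Y_i|^2\bigr),
\end{equation}
for observables or gates respectively. A \emph{smooth family} is a compact
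smooth submanifold without boundary of the space of targets, where gates are
taken modulo their phases. Its volume $\vol(S)$ is measured in the
metric~\eqref{eq:dist}.

\begin{thm}[Optimal memory cost in fixed dimension]\label{thm:fixed}
There are constants $\kappa_f>0$, $f\ge1$, with
$\log\kappa_f=\frac f2\log\frac f{2\pi e}+O(\log(f+1))$, such that every fixed
smooth family $S$ of dimension $f$ satisfies
\begin{equation}\label{eq:fixed}
Q(S,\eps)=\frac f2\log\frac1\eps+\log\vol(S)+\log\kappa_f+o(1)
\qquad(\eps\to0).
\end{equation}
In particular, let $S$ be the unitary orbit of one nonscalar observable or gate
with eigenvalues $\lambda_1,\ldots,\lambda_d$ and multiplicities $g_a$. Put
$f=d^2-\sum_ag_a^2$ and $G(n)=\prod_{j<n}j!$. Then
\begin{equation}\label{eq:spectrum}
Q(S,\eps)=\frac f2\log\frac{2\pi}{d\,\eps}
+2\sum_{p<q,\ \lambda_p\ne\lambda_q}\log|\lambda_p-\lambda_q|
+\log\frac{\kappa_f\prod_aG(g_a)}{n_0\,G(d)}+o(1).
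\end{equation}
For an observable $n_0=1$. For a gate, $n_0$ is the number of rotations of the
circle that preserve the spectrum with its multiplicities.
\end{thm}

For an observable, \eqref{eq:spectrum} reads
$Q=\chi_{\rm phy}(X;\sqrt\eps)+C+o(1)$, where $\chi_{\rm phy}$ is the physical
free entropy of~\cite{letter} and $C$ depends only on the multiplicities. This
is the conjectured relation, except that the factor $\frac12$ found for density
matrices becomes one. Equation~\eqref{eq:fixed} also covers tuples known up to
a common change of basis. For observables, $\log\vol(S)$ is then half the log
determinant of $\sum_i[X_i,[X_i,\,\cdot\,]]$ on its range, plus a term
determined by the stabilizer.

The difficulty in both converses is that a quantum program need not reveal its
target. It is used once, and different inputs and indices probe it in
incompatible ways. The following bound limits what can be gained from this. Let
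$\pack(S,s)$ be the largest number of targets in $S$ at pairwise distance at
least $s$.

\begin{thm}[Dimension-independent no-programming bound]\label{thm:packing}
For all $d$ and $k$, a processor that implements $K$ targets at pairwise
distance at least $s>0$, each with mean error at most $\eps$, has
\begin{equation}\label{eq:packing}
\dim M\ge K\left(1-\frac{2\eps}{s^2}\right).
\end{equation}
Consequently, every nonempty compact family satisfies, for $\eps>0$,
\begin{equation}\label{eq:sandwich}
\log\pack(S,2\sqrt\eps)-1\le Q(S,\eps)\le\log\pack(S,\sqrt\eps).
\end{equation}
\end{thm}

The proofs describe a processor by a \emph{quantum codebook}, a covering of a
set in Euclidean space in which the coordinates of the centers need not commute.
Theorem~\ref{thm:packing} yields the free entropy dimension. The free entropy
requires sharp volume bounds. For gates we obtain one from a moment inequality
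whose proof uses the Kraus operators of the generalized cloning maps
of~\cite{HMWY}. Randomized classical programs then attain the limits in
Theorem~\ref{thm:free}. They do not attain the constant in
Theorem~\ref{thm:fixed}, even for a qubit. That theorem rests on a lemma which
cuts a quantum codebook into local pieces at almost no cost in total dimension.

We do not evaluate $\kappa_f$ in closed form, and at a fixed positive error we
only bound the rate. For worst-case error in fixed dimension, we
prove~\eqref{eq:fixed} only up to a term bounded in terms of $d$ and $k$
(Appendix~\ref{app:worst}).

Section~\ref{sec:background} covers earlier work, the definitions from free
probability, and the qubit example. Section~\ref{sec:codebooks} introduces
quantum codebooks, and Sections~\ref{sec:direct} and~\ref{sec:converse} prove
the three theorems. Section~\ref{sec:mutual} treats observables with finitely
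many outcomes, for which $\chi=-\infty$, and identifies the memory saved by
knowing the relations. The cutting lemma is proved in Section~\ref{sec:cutting}.

\section{Background}\label{sec:background}

\subsection{Related work}

Nielsen and Chuang showed that exact programs for distinct gates are
orthogonal~\cite{NC}. Hillery, Ziman, and Bu\v zek derived an approximate
version from pairwise overlaps of programs~\cite{HZB}, and programmable
measurements were studied in~\cite{DP,PG}. For the family of all gates,
Kubicki, Palazuelos, and P\'erez-Garc\'ia proved that constant error requires
$\Omega(d)$ qubits~\cite{KPP}. Yang, Renner, and Chiribella found the leading
cost $\frac{d^2-1}2\log(1/\eps)$ at fixed $d$ and conjectured the coefficient
$f/2$ for families with $f$ parameters~\cite{YRC}. The closest recent work is
by Hashimoto, Yoshida, and Murao~\cite{HYM}. They showed that randomized
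classical programs attain the optimal leading order in diamond norm, and
determined that order for general families of gates. Low-depth circuits are
treated in~\cite{HY}. At leading order a known spectrum enters only through its
multiplicities, so free entropy is not visible.

Our results have classical counterparts in the Shannon lower
bound~\cite{Shannon} and in Zador's theorem on vector quantization~\cite{Zador}.
Jung related ordinary packings and coverings of microstate spaces to $\delta_0$
and $\chi$~\cite{Jung1,Jung2}. Our construction in large dimension combines
this point of view with random coding and with the mixing of nearby
gates~\cite{Campbell,Hastings,HYM}. The main new content is the treatment of
arbitrary quantum programs.

Several tools have precedents. The operator that defines a quantum codebook
appears in matrix geometry~\cite{Ishiki} and in the quadratic
pseudospectrum~\cite{CLV}. The proof of Theorem~\ref{thm:packing} expresses the
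fact that the square-root measurement loses at most a factor of
two~\cite{BK,MLW}, through a commutator form of the Araki--Yamagami
inequality~\cite{AY}. The volume bounds are continuous relatives of Nayak's
bound for random access codes~\cite{Nayak}, and they iterate the
Golden--Thompson inequality as Ahlswede and Winter did~\cite{AW}.
Lemma~\ref{lem:moments} is an analogue for Haar unitaries of Buchholz's
Khintchine inequality~\cite{Buchholz}.

\subsection{Free entropy and free entropy dimension}\label{sec:free}

For observables, let $\Lambda_d$ be $d^{kd^2/2}$ times the Lebesgue measure of
the inner product $\sum_i\Tr X_iY_i$. For gates, let it be the Haar probability
measure on $\mathrm U(d)^k$. The microstate free entropy is~\cite{V2,HP}
\begin{equation}\label{eq:chi}
\chi(x):=\inf_{m,\gamma}\ \limsup_{d\to\infty}\ \frac1{d^2}
\log\Lambda_d\bigl(\Gamma_d(m,\gamma)\bigr).
\end{equation}
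It does not depend on the cutoff $R>\max_i\|x_i\|$~\cite{V2}.

Write $|X|^2:=\frac1k\sum_i\tr X_i^\dagger X_i$, and let $\pack_2(S,r)$ be the
packing number in this norm. For observables $\pack_2=\pack$. Jung's
theorem~\cite{Jung1} expresses Voiculescu's free entropy dimension of a
self-adjoint tuple as
\begin{equation}\label{eq:jung}
\delta_0(x)=\limsup_{r\to0}\frac{\mathbb P_x(r)}{\log(1/r)},\qquad
\mathbb P_x(r):=\inf_{m,\gamma}\ \limsup_{d\to\infty}\ \frac1{d^2}
\log\pack_2\bigl(\Gamma_d(m,\gamma),r\bigr).
\end{equation}
The cutoff does not affect this ratio, because truncating the eigenvalues of a
sufficiently accurate microstate moves it arbitrarily little in $|\cdot|$. For
unitary tuples we take~\eqref{eq:jung} as the definition. By polar
decomposition it agrees with $\delta_0$ of the real and imaginary parts.

\subsection{The qubit protocol}\label{sec:qubit}

Consider the observables $X=\vec n\cdot\vec\sigma$, which form a unit sphere in
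the metric~\eqref{eq:dist}. As in~\cite{DP}, take a spin $j$ as the memory and
its coherent state along $\vec n$ as the program. Measuring
$\vec\sigma\cdot\vec J/(j+1)$ gives the mean error
\[
\sum_{a=1}^3\left\langle\Bigl(\frac{J_a}{j+1}-n_a\Bigr)^2\right\rangle
=\frac j{j+1}-\frac{2j}{j+1}+1=\frac1{j+1}.
\]
Thus $\dim M=(2+o(1))/\eps$ suffices. One classical label serves only a cap of
area $(\pi+o(1))\eps$, so a classical memory needs at least $(4-o(1))/\eps$
labels. The additive constant is therefore not a classical covering constant.
This example, Theorem~\ref{thm:fixed}, and Lemma~\ref{lem:volume} below give
$1/(\pi e)\le\kappa_2\le1/(2\pi)$.

\section{Quantum codebooks}\label{sec:codebooks}

\subsection{Definition and elementary properties}

\begin{defn}[Quantum codebook]
A quantum codebook of radius $r$ for a bounded set $S\subset\R^N$ is a tuple of
Hermitian operators $A_1,\ldots,A_N$ on a finite-dimensional space $M$ such
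that each $\theta\in S$ has a unit vector $\psi_\theta$ with
\begin{equation}\label{eq:codebook}
\bra{\psi_\theta}H(\theta)\ket{\psi_\theta}\le r^2,\qquad
H(\theta):=\sum_{a=1}^N(A_a-\theta_a)^2 .
\end{equation}
We write $\cov(S,r)$ for the least possible $\dim M$.
\end{defn}

If the $A_a$ commute, their joint eigenvalues are the centers of an ordinary
covering by balls.

\begin{lem}[Operations on codebooks]\label{lem:rules}
\textup{(a)} A single point has $\cov=1$, and
$\cov(S\cup S',r)\le\cov(S,r)+\cov(S',r)$.
\textup{(b)} If $F$ is an affine map between Euclidean spaces whose linear part
has norm at most $t$, then $\cov(F(S),tr)\le\cov(S,r)$.
\textup{(c)} If every point of $S'$ is within $s$ of a point of $S$, then
$\cov(S',r+s)\le\cov(S,r)$.
\end{lem}
\begin{proof}
Direct sums give (a). The expectation in~\eqref{eq:codebook} is the squared
norm of $\sum_a\ket a\otimes(A_a-\theta_a)\psi_\theta$. Replacing $A,\theta$ by
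$F(A),F(\theta)$ applies the linear part of $F$ to the first factor, which
gives (b). Moving $\theta$ by $s$ moves this vector by $s$, which gives (c).
\end{proof}

The constant in Theorem~\ref{thm:fixed} is the least density of a codebook for
a cube:
\begin{equation}\label{eq:kappa}
\kappa_f:=\inf_{\ell>0}\frac{\cov([0,\ell]^f,1)}{\ell^f}.
\end{equation}
By Lemma~\ref{lem:rules}(b), an $f$-dimensional cube of side $\ell$ in any
Euclidean space has $\cov(\,\cdot\,,r)\ge\kappa_f(\ell/r)^f$.

\subsection{Processors as codebooks}

We embed targets isometrically into a Euclidean space. For observables,
$\iota(X):=X$, with the norm $|\cdot|$. For gates,
$\iota(X):=(2k)^{-1/2}(\Phi_{X_1},\ldots,\Phi_{X_k})$, with the
Hilbert--Schmidt norm $\|\cdot\|_2$. This reproduces~\eqref{eq:dist} because
$\|\Phi_U-\Phi_{U'}\|_2^2=2-2|\tr U^\dagger U'|^2$. Fix Hermitian matrices
$W_1,\ldots,W_{d^2}$ with $\tr W_aW_b=\delta_{ab}$. Since the mean error is
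affine in the program, pure programs suffice for that criterion.

\begin{prop}[Observables]\label{prop:obs}
Every compact family of observables has $Q(S,r^2)=\log\cov(S,r)$.
\end{prop}
\begin{proof}
Let $\{E(y)\}$ be the $i$th measurement on $\CC^d\otimes M$ and put
$A_i=\sum_yyE(y)$. Writing $X_i$ for $X_i\otimes\id$, we have
\[
\sum_y(y-X_i)E(y)(y-X_i)=(A_i-X_i)^2+\sum_y(y-A_i)E(y)(y-A_i).
\]
The last sum is positive semidefinite and vanishes for the spectral measurement
of $A_i$. We may therefore restrict to spectral measurements of arbitrary
Hermitian $A_i$. Expand $A_i=\sum_aW_a\otimes A_{i,a}$ and
$X_i=\sum_ax_{i,a}W_a$. The mean error of a program $\psi$ is then
$\frac1k\sum_{i,a}\|(A_{i,a}-x_{i,a})\psi\|^2$. This is~\eqref{eq:codebook} in
the orthonormal coordinates $x_{i,a}/\sqrt k$.
\end{proof}

\begin{prop}[Gates]\label{prop:gates}
Let $S$ be a compact family of gates.
\textup{(a)} $Q(S,r^2)\ge\log\cov(\iota(S),r)$.
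\textup{(b)} Suppose that, up to phases, each target in $S$ is
$(U_ie^{\ii Z_i})_i$ for a fixed unitary tuple $U$ and some $Z$ in a bounded
set $S'$ of Hermitian tuples. Then $Q(S,r^2)\le\log\cov(S',r)$.
\end{prop}
\begin{proof}
(a) Let $V=\sum_aW_a\otimes V_a$ be a Stinespring isometry of one of the
processor's channels, where $V_a$ maps $M$ to the environment. Partial traces
of $V^\dagger V=\id$ and $VV^\dagger\le\id$ give $\sum_aV_a^\dagger V_a=\id$
and $\sum_aV_aV_a^\dagger\le\id$. For the gate $U=\sum_au_aW_a$, a program
$\psi$ has error
\begin{equation}\label{eq:T}
1-\|T(U)\psi\|^2,\qquad
T(U):=\sum_a\bar u_aV_a=\frac1d\Tr_{\CC^d}\bigl[(U^\dagger\otimes\id)V\bigr].
\end{equation}
In the orthonormal basis determined by the $W_a$, the entries of $\Phi_U$ are
$u_a\bar u_b$. The operator $\sum_{a,b}\ket a\bra b\otimes V_b^\dagger V_a$ is
Hermitian, and
\[
\sum_{a,b}\|(V_b^\dagger V_a-u_a\bar u_b)\psi\|^2
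=\sum_{a,b}\|V_b^\dagger V_a\psi\|^2-2\|T(U)\psi\|^2+1
\le2\bigl(1-\|T(U)\psi\|^2\bigr).
\]
Expanding its first factor in an orthonormal basis of Hermitian matrices gives
Hermitian operators on $M$ and leaves the sum on the left unchanged. Collect
these operators for all $k$ channels and divide them by $\sqrt{2k}$. They form
a codebook of radius $r$ for $\iota(S)$.

(b) By Proposition~\ref{prop:obs}, a codebook for $S'$ gives Hermitian $A_i$ on
$\CC^d\otimes M$ and, for each $Z$, an isometry $J=\id\otimes\ket{\psi_Z}$ with
$\frac1{kd}\sum_i\|A_iJ-JZ_i\|_2^2\le r^2$. Let the processor apply
$(U_i\otimes\id)e^{\ii A_i}$ and discard $M$. Its process fidelity is at least
$|z|^2$, where $z=\tr[(Je^{\ii Z_i})^\dagger e^{\ii A_i}J]$. Hence
\[
e_i\le2-2\operatorname{Re}z=\frac1d\|e^{\ii A_i}J-Je^{\ii Z_i}\|_2^2
\le\frac1d\|A_iJ-JZ_i\|_2^2 .
\]
The last step follows from
$e^{\ii A}J-Je^{\ii Z}=\ii\int_0^1e^{\ii tA}(AJ-JZ)e^{\ii(1-t)Z}\,\dd t$.
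\end{proof}

\section{Achievability}\label{sec:direct}

\begin{thm}[Achievability]\label{thm:direct}
\textup{(a)} In the setting of Theorem~\ref{thm:free},
$\limsup_{\eps\to0}[\rate^{\rm w}_x(\eps)-\frac k2\log\frac1{c\eps}]\le\chi(x)$.
\textup{(b)} A smooth family of dimension $f$ has
$\limsup_{r\to0}r^f2^{Q(S,r^2)}\le\kappa_f\vol(S)$.
\end{thm}

\subsection{Large dimension}

Fix $0<\eps\le1/9$. Let $B$ be the set of Hermitian tuples with
$\tr Z_i^2\le\eps$ and $\|Z_i\|\le3\sqrt\eps$ for all $i$. Put $B(X):=X+B$ for
observables and $B(X):=\{(X_ie^{\ii Z_i})_i:Z\in B\}$ for gates, and let
$B(S):=\bigcup_{X\in S}B(X)$. Since
\begin{equation}\label{eq:small}
1-|\tr e^{\ii Z}|^2\le2-2\tr\cos Z\le\tr Z^2,
\end{equation}
every point of $B(X)$ is within distance $\sqrt\eps$ of $X$. The measure
$b_d:=\Lambda_d(B(X))$ does not depend on $X$.

\begin{lem}[Size of the neighborhood]\label{lem:ball}
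$\liminf_{d\to\infty}d^{-2}\log b_d\ge\frac k2\log(c\eps)-O(k\eps)$.
\end{lem}
\begin{proof}
The calculation is in Appendix~\ref{app:proofs}.
\end{proof}

The protocol spreads the error evenly over all inputs by averaging over $B(X)$.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!100!black,title=Randomized Programming Scheme]
\textbf{Processor:} Store a list of targets $Y^1,\ldots,Y^D$. On index $i$,
read a label $j$ from the memory and measure or apply $Y_i^j$.

\medskip
\textbf{Program for $X$:} Replace $X$ by a nearby point $X'$ of a fixed net.
Prepare the uniform mixture of the first $n$ labels $j$ with $Y^j\in B(X')$.
\end{tcolorbox}

\begin{prop}[Worst-case programs]\label{prop:random}
Let $0<\eta\le1$, and let $S$ be a compact family whose matrices have norm at
most $R$. There is a constant $C$, depending only on $k,R,\eta$, such that
\[
Q^{\rm w}(S,\eps+\eta)\le\log\frac{\Lambda_d(B(S))}{b_d}+\log(Cd^{10}).
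\]
\end{prop}
\begin{proof}
Take an $\eta/6$-net of $S$ in the norm $\max_i\|X_i\|$, with at most
$(1+12R/\eta)^{2kd^2}$ points. Draw $Y^1,Y^2,\ldots$ independently from the
normalized restriction of $\Lambda_d$ to $B(S)$, and set
$D=\lceil2n\Lambda_d(B(S))/b_d\rceil$. Fix a net point $X'$. The first $n$
samples in $B(X')$ are independent and uniform on $B(X')$. By Chernoff's bound,
they occur among the first $D$ samples except with probability $e^{-n/4}$.

First let $Y$ be exactly uniform on $B(X')$. For observables,
$\Delta_i=\mathbb E(Y_i-X_i')^2$ commutes with all unitaries. It is therefore a
scalar, of size at most $\eps$. For gates, the channel
$\mathbb E\Ad_{X_i'^\dagger Y_i}$ commutes with all unitary conjugations. Its
Choi state is therefore $(1-t)\Phi_\id+t(\id-\Phi_\id)/(d^2-1)$, with
$t\le\eps$ by~\eqref{eq:small}. Both states in this mixture are Choi states of
channels, so half the diamond distance to the identity is at most $\eps$.

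The matrices $(Y_i-X_i')^2$ and the linear maps $\Ad_{X_i'^\dagger Y_i}$ each
have at most $d^4$ entries, of modulus at most one. By Hoeffding's inequality,
all averages of these entries over the $n$ samples are within $\eta/(2d^4)$ of
their means, except with probability $4kd^4\exp(-n\eta^2/(16d^8))$. The
operator and diamond norms are bounded by the sum of the moduli of the entries.
Sampling thus adds at most $\eta/2$ to the error. If $n$ is a large enough
multiple of $d^{10}$, a union bound gives one list that works for every net
point. Finally, replacing $X'$ by $X$ changes $(Y_i-X_i')^2$ by at most
$\eta/2$ in operator norm, and $\Ad_{X_i'}$ by at most $\eta/3$ in diamond
norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}(a)]
Fix $m,\gamma$ and let $S=\Gamma_d(m,\gamma)$. Passing from $X$ to a point of
$B(X)$ moves each matrix by at most $3\sqrt\eps$ in operator norm. For $\eps$
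small enough, independently of $d$, the set $B(S)$ is therefore contained in
the microstate space $\Gamma'_d(m,2\gamma)$ with cutoff $R+1$.
Proposition~\ref{prop:random} with $\eta=\eps^2$ and Lemma~\ref{lem:ball} give
\[
\rate^{\rm w}_x(\eps+\eps^2)-\frac k2\log\frac1{c\eps}
\le\limsup_{d\to\infty}\frac1{d^2}\log\Lambda_d\bigl(\Gamma_d'(m,2\gamma)\bigr)+O(k\eps).
\]
Let $\eps\to0$ and then take the infimum over $m,\gamma$. The right side
becomes $\chi(x)$, since $\chi$ does not depend on the cutoff.
\end{proof}

\subsection{Fixed dimension}\label{sec:patches}

Identify a smooth family $S$ with $\iota(S)$ and fix $0<\eta<1$. A \emph{patch}
is a subset of $S$ of the form $\{u+\phi(u):u\in\mathcal Q\}$. Here
$\mathcal Q$ is a closed cube in an affine $f$-plane, and $\phi$ is a smooth
map into the orthogonal directions with $\|\dd\phi\|\le\eta$. Every point of
$S$ is the center of arbitrarily small patches over its tangent plane. By
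Vitali's covering theorem, there are finitely many disjoint patches $S_j$, with
diameters below any prescribed bound, that miss a set of volume at most $\eta$.
The volumes of their base cubes satisfy
\begin{equation}\label{eq:patches}
\frac{\vol(S)-\eta}{(1+\eta)^f}\le\sum_j|\mathcal Q_j|\le\vol(S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:direct}(b)]
Choose $\ell$ with $\cov([0,\ell]^f,1)\le(\kappa_f+\eta)\ell^f$. Let $F$ be a
smooth map from an $f$-cube $\mathcal Q$ to a Euclidean space, with
$\|\dd F\|\le t$. Divide $\mathcal Q$ into $(1+o(1))|\mathcal Q|/(\ell s)^f$
cubes of side at most $\ell s$, where $s\to0$. On each of them $F$ is within
$O(s^2)$ of an affine map whose linear part has norm at most $t$.
Lemma~\ref{lem:rules} gives a codebook of radius $ts+O(s^2)$ for the image, so
\begin{equation}\label{eq:image}
\limsup_{r\to0}r^f\,\cov(F(\mathcal Q),r)\le(\kappa_f+\eta)\,t^f|\mathcal Q|.
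\end{equation}
For observables, apply this to the graph map of $S_j$ and use
Proposition~\ref{prop:obs}. For gates, fix a target $U$ in $S_j$. On traceless
Hermitian tuples, the chart $Z\mapsto\iota((U_ie^{\ii Z_i})_i)$ has an
isometric differential at zero. If the patches are small enough, the graph map
followed by the inverse chart has derivative at most $(1+\eta)^2$. Apply
\eqref{eq:image} to this map and use Proposition~\ref{prop:gates}(b).

The boundaries of the patches have volume zero. For small $r$, the
$r$-neighborhood in $S$ of the uncovered set thus has volume at most $2\eta$.
Comparing volumes shows that an $r$-separated subset of the uncovered set has
at most $C_S\eta r^{-f}$ points, with $C_S$ depending only on $S$. A maximal
such subset provides classical programs. The direct sum of all these processors
gives
\[
\limsup_{r\to0}r^f2^{Q(S,r^2)}\le(\kappa_f+\eta)(1+\eta)^{2f}\vol(S)+C_S\eta .
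\]
Let $\eta\to0$.
\end{proof}

\section{Converse}\label{sec:converse}

\subsection{The packing bound}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By Propositions~\ref{prop:obs} and~\ref{prop:gates}(a), it suffices to consider
a codebook of radius $\sqrt\eps$ for points $\theta^1,\ldots,\theta^K$ at
pairwise distance at least $s$. Let $\Psi:\CC^K\to M$ have the corresponding
unit vectors $\psi_j$ as its columns, and put
$\Theta_a=\operatorname{diag}(\theta_a^1,\ldots,\theta_a^K)$. Then
$\sum_a\|A_a\Psi-\Psi\Theta_a\|_2^2\le K\eps$. Write $\Psi=JY$, with
$Y=(\Psi^\dagger\Psi)^{1/2}$ and $J$ a partial isometry. Multiplying by
$J^\dagger$ gives
\[
\sum_a\|B_aY-Y\Theta_a\|_2^2\le K\eps,\qquad B_a:=J^\dagger A_aJ .
\]

For complex $b,\vartheta$ and $y,y'\ge0$ not both zero, minimizing over $b$
shows that
\[
|by'-y\vartheta|^2+|by-y'\vartheta|^2
\ge\frac{(y^2-y'^2)^2}{y^2+y'^2}|\vartheta|^2\ge(y-y')^2|\vartheta|^2 .
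\]
Apply this to the entries of $B_a$ and $\Theta_a$ in an eigenbasis of $Y$. As
both are Hermitian, summing over the entries yields
$\|[Y,\Theta_a]\|_2^2\le2\|B_aY-Y\Theta_a\|_2^2$. In the original basis we get
\[
s^2\sum_{j\ne l}|Y_{jl}|^2\le\sum_{j,l}|Y_{jl}|^2|\theta^j-\theta^l|^2
=\sum_a\|[Y,\Theta_a]\|_2^2\le2K\eps .
\]
Since $\|Y\|_2^2=K$ and $Y_{jj}=\bra jJ^\dagger\ket{\psi_j}\le\|J\ket j\|$,
\[
K\left(1-\frac{2\eps}{s^2}\right)\le\sum_jY_{jj}^2\le\Tr J^\dagger J\le\dim M .
\]
Taking $s=2\sqrt\eps$ gives the lower bound in~\eqref{eq:sandwich}. For the
upper bound, store the label of the nearest point in a maximal
$\sqrt\eps$-separated set and implement that point exactly.
\end{proof}

At $\eps=0$, \eqref{eq:packing} is the no-programming theorem. The factor two
cannot be lowered: the centroid of a regular simplex of $K$ observables serves
all of them with $\eps=\frac{s^2}2(1-\frac1K)$, and both sides
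of~\eqref{eq:packing} then equal one.

\subsection{Volume bounds}

The two sides of~\eqref{eq:sandwich} can differ by a multiple of $d^2$, which
is the order at which $\chi$ appears. The next bounds are sharp at that order
as the error vanishes.

\begin{lem}[Volume of a quantum covering]\label{lem:volume}
Every bounded measurable $S\subset\R^N$ satisfies
\[
\cov(S,r)\ge\vol_N(S)\left(\frac N{2\pi er^2}\right)^{N/2}.
\]
\end{lem}
\begin{proof}
Split $H(\theta)=H'+(A_N-\theta_N)^2$. The Golden--Thompson inequality gives
$\Tr e^{-\beta H(\theta)}\le\Tr[e^{-\beta H'}e^{-\beta(A_N-\theta_N)^2}]$. The
second factor integrates over $\theta_N$ to $\sqrt{\pi/\beta}\,\id$. Repeating
this for each coordinate, and using~\eqref{eq:codebook} on $S$, we find
\[
\vol_N(S)\,e^{-\beta r^2}\le\int_{\R^N}\Tr e^{-\beta H(\theta)}\,\dd\theta
\le(\pi/\beta)^{N/2}\dim M .
\]
Take $\beta=N/(2r^2)$.
\end{proof}

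Gates form a curved set of lower dimension under $\iota$, so we integrate over
the group instead. The following inequality replaces the Gaussian integral. It
says that no processor has larger moments than one which always applies the
same gate.

\begin{lem}[Character bound]\label{lem:moments}
Let $V:\CC^d\otimes M\to\CC^d\otimes M'$ be a contraction, and define $T(U)$
by~\eqref{eq:T}. For every integer $n\ge0$,
\[
\int_{\mathrm U(d)}\bigl(T(U)^\dagger T(U)\bigr)^n\dd U
\le\int_{\mathrm U(d)}|\tr U|^{2n}\,\dd U\cdot\id_M .
\]
\end{lem}
\begin{proof}
Write $V=\sum_{p,q}\ket p\bra q\otimes V_{pq}$. Let
$\mathsf T:L^2(\mathrm U(d))\otimes M\to L^2(\mathrm U(d))\otimes M'$ be
multiplication by $d\cdot T(U)=\sum_{p,q}\bar U_{pq}V_{pq}$. By the Peter--Weyl
theorem, $L^2(\mathrm U(d))$ is the direct sum, over irreducible
representations $(\pi_\mu,\mathcal H_\mu)$ of dimension $d_\mu$, of the spaces
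of functions $\sqrt{d_\mu}\Tr[Y\pi_\mu(U)]$. Such a function has norm
$\|Y\|_2$.

By Pieri's rule, $\bar U\otimes\pi_\mu$ is a sum of inequivalent irreducible
representations $\nu$. For each of them let
$C:\CC^d\otimes\mathcal H_\mu\to\mathcal H_\nu$ be the intertwining coisometry,
and put $C_p=C(\ket p\otimes\id)$. The identity $CC^\dagger=\id$ and Schur's
lemma give
\begin{equation}\label{eq:kraus}
\sum_pC_pC_p^\dagger=\id_\nu,\qquad
\sum_pC_p^\dagger C_p=\frac{d_\nu}{d_\mu}\id_\mu .
\end{equation}
Moreover,
\[
\bar U_{pq}\Tr[Y\pi_\mu(U)]
=\Tr\bigl[(\ket q\bra p\otimes Y)(\bar U\otimes\pi_\mu(U))\bigr]
=\sum_\nu\Tr[C_qYC_p^\dagger\,\pi_\nu(U)] .
\]
The block of $\mathsf T$ from $\mu$ to $\nu$ is therefore zero unless $\nu$
occurs in $\bar U\otimes\pi_\mu$, and in that case it is
\[
Y\otimes\psi\longmapsto\sqrt{d_\mu/d_\nu}\,\sum_{p,q}C_qYC_p^\dagger\otimes V_{pq}\psi .
\]
This is the composition of three maps: first
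$Y\mapsto\sqrt{d_\mu/d_\nu}\sum_q\ket q\otimes C_qY$, then $V$ acting on
$\CC^d\otimes M$, and finally
$\sum_p\ket p\otimes Z_p\mapsto\sum_pZ_pC_p^\dagger$. By~\eqref{eq:kraus}, the
first is an isometry and the last is a coisometry. Each block thus has norm at
most one.

For a unit vector $\psi$, expand
$\bra{1\otimes\psi}(\mathsf T^\dagger\mathsf T)^n\ket{1\otimes\psi}$ in blocks.
There is one term for each walk of length $2n$ that starts and ends at the
trivial representation and alternately passes to a constituent of the tensor
product with $\bar U$ and with $U$. Each term has modulus at most one. The
number of walks is the multiplicity of the trivial representation in
$(U\otimes\bar U)^{\otimes n}$, which is $\int|\Tr U|^{2n}\dd U$. Divide by
$d^{2n}$.
\end{proof}

The operators $\sqrt{d_\mu/d_\nu}\,C_p$ are Kraus operators of the generalized
cloning map from $\mu$ to $\nu$ in~\cite{HMWY}. The two
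identities~\eqref{eq:kraus} state that this map and its reverse preserve the
trace.

\begin{prop}[Memory bound by volume]\label{prop:volume}
Every compact family of observables satisfies
\[
Q(S,\eps)\ge\log\Lambda_d(S)+\frac{kd^2}2\log\frac1{c\eps}.
\]
For gates, with $k$ and $\eps\le1/100$ fixed, we have uniformly in $S$
\[
Q(S,\eps)\ge\log\Lambda_d(S)+\frac{kd^2}2\log\frac{1-\sqrt\eps/2}{c\eps}-o(d^2).
\]
\end{prop}
\begin{proof}
For observables, use Proposition~\ref{prop:obs} and Lemma~\ref{lem:volume} with
$N=kd^2$. In the norm $|\cdot|$ we have $N^{N/2}\vol_N=\Lambda_d$.

For gates, let $T_i$ belong to the $i$th channel as in~\eqref{eq:T}, and put
$H_i=\id-T_i(X_i)^\dagger T_i(X_i)$. For $X\in S$, the sum $\sum_iH_i$ has an
eigenvalue at most $k\eps$. Expanding the exponential and applying
Lemma~\ref{lem:moments} gives
\[
\int e^{-\beta H_i}\dd X_i\le z_d\,\id,\qquad
z_d:=\int_{\mathrm U(d)}e^{-\beta(1-w^2)}\dd U,\qquad w:=|\tr U| .
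\]
We integrate out $X_k,\ldots,X_1$ in turn with the Golden--Thompson inequality
and obtain
\begin{equation}\label{eq:gatevolume}
\Lambda_d(S)\,e^{-k\beta\eps}\le\int\Tr e^{-\beta\sum_iH_i}\,\dd\Lambda_d\le z_d^k\dim M .
\end{equation}
Take $\beta=d^2/(2\eps)$ and $t=(1-\sqrt\eps/2)/\eps$. Separating the cases
$w\ge1-\sqrt\eps$ and $w<1-\sqrt\eps$ gives
\[
z_d\le\int e^{-td^2(1-w)}\dd U+e^{-d^2/(2\sqrt\eps)} .
\]
The phase of $\tr U$ is uniform and independent of $w$. Restricting it to an
interval of length $2/(d\sqrt t)$ about zero shows that
$\int e^{td^2w}\dd U\le\pi d\sqrt{et}\int e^{td\operatorname{Re}\Tr U}\dd U$.
We now use the Gross--Witten formula~\cite{GW}, proved in~\cite{Johansson}:
\[
\lim_{d\to\infty}\frac1{d^2}\ln\int_{\mathrm U(d)}e^{td\operatorname{Re}\Tr U}\dd U
=t-\frac12\ln t-\frac34\qquad(t>1).
\]
For $\eps\le1/100$ we have $1/(2\sqrt\eps)\ge\frac12\ln t+\frac34$. Hence
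$\ln z_d\le-d^2(\frac12\ln t+\frac34)+o(d^2)$, and~\eqref{eq:gatevolume} gives
$\ln\dim M\ge\ln\Lambda_d(S)+\frac{kd^2}2\ln(t\sqrt e)-o(d^2)$.
\end{proof}

These bounds depend only on the measure of the set that is served. The lower
bound by $\chi$ therefore persists for processors that work on just a fraction
$2^{-o(d^2)}$ of the microstates.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Proposition~\ref{prop:volume}, applied to $\Gamma_d(m,\gamma)$, gives
$\liminf_{\eps\to0}[\rate_x(\eps)-\frac k2\log\frac1{c\eps}]\ge\chi(x)$. Since
$\rate_x\le\rate_x^{\rm w}$, Theorem~\ref{thm:direct}(a) completes the first
identity for both criteria.

For the second identity we compare the two packing numbers of a family of
gates. We have $\dist(X,Y)\le|X-Y|$, and adjusting the phases of the $Y_i$
achieves $|X-Y|\le\sqrt2\dist(X,Y)$. Take a maximal $r$-separated set for
$\dist$, and multiply its entries by phases from an $r/2$-net of the circle.
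The resulting set comes within less than $2r$ of every point of $S$ in
$|\cdot|$. Thus
\[
\pack(S,r)\le\pack_2(S,r),\qquad
\pack_2(S,4r)\le\lceil2\pi/r\rceil^k\,\pack(S,r).
\]
These inequalities hold trivially for observables. Theorem~\ref{thm:packing}
now gives $\rate_x(\eps)\ge\mathbb P_x(8\sqrt\eps)$.

Conversely, every point of $B(S)$ is within distance $2\sqrt\eps$ of a maximal
$\sqrt\eps$-separated subset of $S$. So
$Q(B(S),4\eps)\le\log\pack_2(S,\sqrt\eps)$. By Proposition~\ref{prop:volume}
and Lemma~\ref{lem:ball}, for small $\eps$ and large $d$,
\[
\log\frac{\Lambda_d(B(S))}{b_d}\le\log\pack_2(S,\sqrt\eps)+2kd^2 .
\]
Proposition~\ref{prop:random} with $\eta=\eps$ gives
$\rate^{\rm w}_x(2\eps)\le\mathbb P_x(\sqrt\eps)+2k$. Divide both bounds by
$\frac12\log(1/\eps)$ and use~\eqref{eq:jung}.
\end{proof}

\subsection{Fixed dimension}

A classical covering of a manifold splits into coverings of its nearly flat
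pieces, because each center has a location. The following lemma supplies this
step for quantum codebooks. It is proved in Section~\ref{sec:cutting}.

\begin{lem}[Cutting]\label{lem:cutting}
For every $N$ and $0<\alpha<1$ there is a finite set
$\mathfrak L\subset[4,\infty)$ with the following property. For each finite
$\T\subset\R^N$ there is an $\ell\in\mathfrak L$ such that
\begin{equation}\label{eq:cutting}
\sum_j\cov(\T_j,1+\alpha)\le(1+\alpha)\,\cov(\T,1)+\alpha|\T|
\end{equation}
for all collections of subsets $\T_j\subset\T$ with diameters at most
$\ell/\alpha$ and mutual distances at least $\alpha\ell$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Identify $S$ with $\iota(S)\subset\R^N$. By Theorem~\ref{thm:direct}(b),
Propositions~\ref{prop:obs} and~\ref{prop:gates}(a), and rescaling by
$L=\eps^{-1/2}$, equation~\eqref{eq:fixed} follows from
\begin{equation}\label{eq:goal}
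\liminf_{L\to\infty}L^{-f}\,\cov(LS,1)\ge\kappa_f\vol(S).
\end{equation}
Fix $0<\eta<1$ and the patches of Section~\ref{sec:patches}. Fix also
$0<\alpha\le\min\{\eta/2,\,1/(3\sqrt f)\}$. Let $\T$ be a maximal
$\eta$-separated subset of $LS$, so that $|\T|\le C_S(L/\eta)^f$ for large $L$.
Take $\ell\in\mathfrak L$ from Lemma~\ref{lem:cutting}.

In each scaled base cube $L\mathcal Q_j$, place a grid of closed cubes of side
$\ell$, separated by gaps $\eta\ell$. Call the parts of the scaled patches
above these cubes \emph{cells}. Since $\mathfrak L$ is finite and does not
depend on $L$, \eqref{eq:patches} shows that the number of cells is at least
\[
(1-o(1))\frac{\vol(S)-\eta}{(1+\eta)^{2f}}\left(\frac L\ell\right)^f .
\]
For large $L$, distinct cells are at least $\eta\ell$ apart. For a cell $C$,
let $\T_C$ consist of the points of $\T$ within $\eta$ of $C$. These sets have
diameter at most $3\sqrt f\,\ell$ and mutual distance at least $\eta\ell/2$, so
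\eqref{eq:cutting} applies to them.

Project $\T_C$ orthogonally onto the plane of the cube below $C$. Every point
of that cube is within $\eta$ of the projection. Lemma~\ref{lem:rules}
and~\eqref{eq:kappa} give $\cov(\T_C,1+\alpha)\ge\kappa_f\ell^f/(1+2\eta)^f$.
Summing over the cells, we obtain
\[
(1+\alpha)\liminf_{L\to\infty}\frac{\cov(LS,1)}{L^f}+\alpha C_S\eta^{-f}
\ge\kappa_f\,\frac{\vol(S)-\eta}{(1+\eta)^{2f}(1+2\eta)^f}.
\]
Letting $\alpha\to0$ and then $\eta\to0$ proves~\eqref{eq:goal}.

Lemma~\ref{lem:volume} gives $\kappa_f\ge(f/2\pi e)^{f/2}>0$. For the other
direction, Rogers showed that $\R^f$ has a covering by unit balls of density at
most $f\ln f+f\ln\ln f+5f$ when $f\ge3$~\cite{Rogers}. So $\kappa_f$ is at most
this density divided by the volume of the unit ball,
\begin{equation}\label{eq:omega}
\omega_f=(2\pi e/f)^{f/2}\,2^{O(\log(f+1))}.
\end{equation}
This proves the estimate on $\log\kappa_f$. Equation~\eqref{eq:spectrum}
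follows from the next lemma, which is proved in Appendix~\ref{app:proofs}.
\end{proof}

\begin{lem}[Orbit volume]\label{lem:orbit}
The orbit in~\eqref{eq:spectrum} has
\[
\vol(S)=\frac1{n_0}\left(\frac{2\pi}d\right)^{f/2}\frac{\prod_aG(g_a)}{G(d)}
\prod_{p<q,\ \lambda_p\ne\lambda_q}|\lambda_p-\lambda_q|^2 .
\]
\end{lem}

\section{Free mutual information and QMDL}\label{sec:mutual}

Spin components and projections have atoms in their spectra, so their free
entropy is $-\infty$. The constant term of their rate is described by the
orbital free entropy of Hiai, Miyamoto, and Ueda~\cite{HMU}. For a self-adjoint
tuple $x$, choose $d\times d$ diagonal matrices with entries in the spectrum of
$x_i$, whose spectral distributions converge to that of $x_i$. Let $\orb_d$ be
the product of their $k$ unitary orbits. Then
\begin{equation}\label{eq:chiorb}
\chi_{\rm orb}(x)=\inf_{m,\gamma}\ \limsup_{d\to\infty}\ \frac1{d^2}
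\log\frac{\vol(\Gamma_d(m,\gamma)\cap\orb_d)}{\vol(\orb_d)} .
\end{equation}
It is shown in~\cite{HMU} that this does not depend on the chosen matrices,
that $\chi(x)=\chi_{\rm orb}(x)+\sum_i\chi(x_i)$, and that
$\chi_{\rm orb}(x)=0$ exactly when the $x_i$ are freely independent. The
quantity $-\chi_{\rm orb}$ is a microstate form of free mutual information; see
\cite{VW} for the use of free mutual information in quantum chaos.

\begin{thm}[Observables with finite spectra]\label{thm:finite}
Suppose that each $x_i$ is self-adjoint, is not a scalar, and has finitely many
spectral values $\lambda_{i,a}$, with weights $p_{i,a}>0$. Set
\[
\delta:=\sum_i\Bigl(1-\sum_ap_{i,a}^2\Bigr),\qquad
\Sigma:=\sum_i\Bigl(\sum_{a\ne b}p_{i,a}p_{i,b}\log|\lambda_{i,a}-\lambda_{i,b}|
+\frac12\sum_ap_{i,a}^2\log p_{i,a}\Bigr).
\]
Then the rate for mean error satisfies
\[
\lim_{\eps\to0}\left[\rate_x(\eps)-\frac\delta2\log\frac{\delta\sqrt e}{k\eps}\right]
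=\Sigma+\chi_{\rm orb}(x).
\]
\end{thm}
\begin{proof}
Put $r=\sqrt\eps$, $N=kd^2$, and $f=\dim\orb_d$, so that
$f/d^2\to\delta\in(0,k)$. Implicit constants depend only on $k$ and on the
spectral distributions. Lemma~\ref{lem:orbit}, the factor $k^{-f/2}$ from the
product metric, and $\ln G(n)=\frac12n^2\ln n-\frac34n^2+o(n^2)$ give
\begin{equation}\label{eq:orbitrate}
\lim_{d\to\infty}\frac1{d^2}\log\frac{\vol(\orb_d)}{\omega_fr^f}
=\frac\delta2\log\frac{\delta\sqrt e}{k\eps}+\Sigma .
\end{equation}

We need two geometric facts. First, the normal space of $\orb_d$ at $X$
consists of the tuples with $[Z_i,X_i]=0$. Orthogonal projection onto it
pinches each $Z_i$ and does not increase its operator norm. The complementary
projection onto the tangent space at most doubles that norm. Both spaces have
dimension proportional to $d^2$. Projecting a Gaussian tuple and arguing as in
Lemma~\ref{lem:ball} shows the following for large $d$: in either space, at
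least half of the ball of radius $s$ satisfies $\max_i\|Z_i\|\le C_0s$.

Second, let $\varrho$ round each eigenvalue of the $i$th matrix to the nearest
$\lambda_{i,a}$. It maps an operator-norm neighborhood of $\orb_d$, of size
independent of $d$, onto $\orb_d$. There its derivative is
\[
\dd\varrho_Y(Z)_i=\sum_a\frac{\lambda_{i,a}}{2\pi\ii}
\oint_{\lambda_{i,a}}(z-Y_i)^{-1}Z_i(z-Y_i)^{-1}\dd z ,
\]
with a small fixed contour around each $\lambda_{i,a}$. At $X\in\orb_d$ this is
the orthogonal projection onto the tangent space. By the resolvent identity,
$\dd\varrho_Y-\dd\varrho_X$ has norm $O(\max_i\|Y_i-X_i\|)$ as an operator on
the Euclidean space of tuples.

\emph{Converse.} Take a codebook of radius $r$ for
$S=\Gamma_d(m,\gamma)\cap\orb_d$, and set $s^2=r^2(N-f)/f$. Let $\Omega$ be the
set of $Y$ for which $H(Y)$ has an eigenvalue at most $r^2+s^2$. We have
$H(X+Z)+H(X-Z)=2H(X)+2|Z|^2$. For $X\in S$ and $|Z|\le s$, at least one of
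$X\pm Z$ thus lies in $\Omega$. Use this for normal $Z$ with
$\|Z_i\|\le C_0s$, for which $\varrho(X\pm Z)=X$ when $r$ is small. At these
points $\|\dd\varrho\|\le1+O(r)$, so the coarea formula gives
\[
\vol_N(\Omega)\ge\tfrac14(1+O(r))^{-f}\vol(S)\,\omega_{N-f}s^{N-f}.
\]
Apply Lemma~\ref{lem:volume} to $\Omega$. Since
$r^2/f=s^2/(N-f)=(r^2+s^2)/N$, equation~\eqref{eq:omega} yields
\[
\log\dim M\ge\log\frac{\vol(S)}{\omega_fr^f}-O(r)d^2-o(d^2).
\]
With~\eqref{eq:chiorb} and~\eqref{eq:orbitrate}, this is the lower bound.

\emph{Achievability.} On the convex set of tangent vectors with $|Z|\le r$ and
$\|Z_i\|\le C_0r$, the map $Z\mapsto\varrho(X+Z)$ changes distances by a factor
$1\pm O(r)$. For large $d$, the ball of radius $r$ in $\orb_d$ therefore has
volume $v\ge\omega_fr^f2^{-O(r)d^2}$.

Fix $m,\gamma$ and let $r$ be small. Choose $m'\ge m$ and $\gamma'\le\gamma/2$
so that, for large $d$, every point of $\Gamma_d(m',\gamma')$ is within $r^2$
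of $\orb_d$. This is possible because convergence of moments on $[-R,R]$
implies mean square convergence of the ordered eigenvalues. Let $S'$ be the set
of points of $\orb_d$ within $r^2$ of $\Gamma_d(m',\gamma')$. On tuples of norm
at most $R$, traces of words are Lipschitz in $|\cdot|$, uniformly in $d$. So
the $r$-ball in $\orb_d$ around each point of $S'$ lies in
$S=\Gamma_d(m,\gamma)\cap\orb_d$.

The set $S'$ has an $r^2$-net with at most $(1+2R/r^2)^N$ points. Draw
$\lceil d^3\vol(S)/v\rceil$ independent uniform points of $S$. They miss the
$r$-ball around a given net point with probability at most $e^{-d^3}$. For
large $d$, some choice therefore meets all these balls. It is a classical
codebook of radius $r+2r^2$ for $\Gamma_d(m',\gamma')$, and so
\[
\rate_x\bigl((r+2r^2)^2\bigr)\le\limsup_{d\to\infty}\frac1{d^2}
\log\frac{\vol(S)}{\omega_fr^f}+O(r).
\]
Use~\eqref{eq:orbitrate}, let $r\to0$, and take the infimum over $m,\gamma$.
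\end{proof}

\begin{cor}[Memory saved by the relations]
Let $x$ be a self-adjoint tuple, and let $x^\circ$ be a freely independent
tuple with the same individual distributions. Suppose that every $\chi(x_i)$ is
finite, or that every $x_i$ is nonscalar with finite spectrum. Then
\[
\lim_{\eps\to0}\bigl[\rate_{x^\circ}(\eps)-\rate_x(\eps)\bigr]=-\chi_{\rm orb}(x)\in[0,\infty].
\]
The saving vanishes if and only if the $x_i$ are freely independent.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:free} or Theorem~\ref{thm:finite} to both tuples, and
use the facts stated after~\eqref{eq:chiorb}.
\end{proof}

\section{Cutting a quantum codebook}\label{sec:cutting}

It remains to prove Lemma~\ref{lem:cutting}. We measure the coordinates
coarsely, at a scale proportional to $\ell$, and use the outcome to assign a
subspace to each piece. Chebyshev's inequality only puts a program within
$O(1/\ell)$ of its subspace. This is not enough, since the coordinates vary by
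order $\ell$ across a piece. However, the second moment~\eqref{eq:codebook}
cannot receive a large contribution from every dyadic scale. At a well chosen
scale, the distance is an arbitrarily small multiple of $1/\ell$ for most
programs.

\begin{proof}[Proof of Lemma~\ref{lem:cutting}]
Set $c_1=\alpha^2/(8N^{3/2})$. Choose an integer $J$ so large that
\begin{equation}\label{eq:zeta}
\zeta:=\frac N{\alpha c_1}\sqrt{\frac8J}<1
\qquad\text{and}\qquad
\frac{1+\sqrt N\zeta/\alpha}{1-\zeta}\le1+\alpha ,
\end{equation}
and let $\mathfrak L=\{2^2,\ldots,2^{J+1}\}$. Take an optimal codebook $A$ of
radius one for $\T$, on a space $M$, with vectors $\psi_\theta$.

\emph{Stage 1: choosing the scale.} For $w>0$, define the tail mass
\[
t_\theta(w):=\sum_a\bigl\|\mathbf 1\{|A_a-\theta_a|\ge w\}\,\psi_\theta\bigr\|^2 .
\]
For every $y\ge0$, the sum of $w^2$ over the $w\in c_1\mathfrak L$ with
$w\le y$ is at most $2y^2$. The spectral theorem and~\eqref{eq:codebook} give
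$\sum_{w\in c_1\mathfrak L}w^2t_\theta(w)\le2$. Hence there is a $w=c_1\ell$
for which the average of $w^2t_\theta(w)$ over $\T$ is at most $2/J$. Fix this
$\ell$. By Markov's inequality, all but a fraction $\alpha/2$ of $\T$ satisfies
\begin{equation}\label{eq:tail}
t_\theta(w)\le\frac4{J\alpha w^2}.
\end{equation}

Partition $\R^N$ into half-open cubes of side $h=\alpha\ell/(2\sqrt N)$. Under
a uniformly random shift of this grid, a given point is within $w$ of a wall
with probability at most $2Nw/h=\alpha/2$. Fix a shift for which at most that
fraction of $\T$ is within $w$ of a wall. Call $\theta\in\T$ \emph{good} if it
satisfies~\eqref{eq:tail} and is not within $w$ of a wall. At most
$\alpha|\T|$ points are not good.

\emph{Stage 2: assigning subspaces.} For a grid cube
$q=I_1\times\cdots\times I_N$, let $P_a$ be the spectral projector of $A_a$ on
$I_a$, and put $K_q=P_N\cdots P_1$. These operators describe successive
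measurements, so $\sum_qK_q^\dagger K_q=\id$. Let $\theta\in q$ be good and
write $\psi=\psi_\theta$. Then $\sum_a\|(\id-P_a)\psi\|^2\le t_\theta(w)$. We
use a simple form of the quantum union bound~\cite{Gao}. Telescoping gives
$\|\psi-P_{a-1}\cdots P_1\psi\|\le\sum_{b<a}\|(\id-P_b)\psi\|$, and therefore
\begin{equation}\label{eq:union}
1-\|K_q\psi\|^2=\sum_a\|(\id-P_a)P_{a-1}\cdots P_1\psi\|^2
\le\sum_a\Bigl(\sum_{b\le a}\|(\id-P_b)\psi\|\Bigr)^2\le N^2t_\theta(w).
\end{equation}

Let $\T_j$ be sets as in the lemma. Define $E_j$ as the sum of
$K_q^\dagger K_q$ over the cubes that meet $\T_j$. A cube has diameter
$\alpha\ell/2$, so it meets at most one of the sets, and $\sum_jE_j\le\id$. Let
$\Pi_j$ be the spectral projector of $E_j$ on $[1/(1+\alpha),1]$. Then
\begin{equation}\label{eq:ranks}
\sum_j\rank\Pi_j\le(1+\alpha)\sum_j\Tr E_j\le(1+\alpha)\dim M .
\end{equation}
Also $\id-\Pi_j\le(2/\alpha)(\id-E_j)$. For good $\theta\in\T_j$,
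\eqref{eq:tail} and~\eqref{eq:union} give
\begin{equation}\label{eq:close}
\|(\id-\Pi_j)\psi_\theta\|^2\le\frac{8N^2}{J\alpha^2w^2}=\frac{\zeta^2}{\ell^2}.
\end{equation}

\emph{Stage 3: restricting the coordinates.} Fix $j$. The $a$th coordinates of
the points of $\T_j$ lie in a closed interval of length at most $\ell/\alpha$.
Let $\widetilde A_a$ be obtained from $A_a$ by moving each eigenvalue to the
nearest point of that interval. For $\theta\in\T_j$,
\[
(\widetilde A_a-\theta_a)^2\le(A_a-\theta_a)^2,\qquad
\|\widetilde A_a-\theta_a\|\le\ell/\alpha .
\]
Let $B_a=\Pi_j\widetilde A_a\Pi_j$, acting on the range of $\Pi_j$. For good
$\theta\in\T_j$, the triangle inequality and~\eqref{eq:close} give
\[
\Bigl(\sum_a\|(B_a-\theta_a)\Pi_j\psi_\theta\|^2\Bigr)^{1/2}
\le\Bigl(\sum_a\|(\widetilde A_a-\theta_a)\Pi_j\psi_\theta\|^2\Bigr)^{1/2}
\le1+\sqrt N\,\frac\ell\alpha\cdot\frac\zeta\ell .
\]
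Since $\|\Pi_j\psi_\theta\|\ge1-\zeta$, \eqref{eq:zeta} shows that the $B_a$
form a codebook of radius $1+\alpha$ for the good points of $\T_j$. Add one
dimension for each remaining point, as in Lemma~\ref{lem:rules}(a). Summing
over $j$ and using~\eqref{eq:ranks} proves~\eqref{eq:cutting}.
\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

Both proofs use the volume of the unitary group in the Hilbert--Schmidt metric,
\begin{equation}\label{eq:Ud}
\operatorname{Vol}_{\rm HS}\mathrm U(d)=\frac{(2\pi)^{d(d+1)/2}}{G(d)}
=\left(\frac{2\pi e^{3/2}}d\right)^{d^2/2}2^{o(d^2)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The set $B$ is a product, so we may take $k=1$. By~\eqref{eq:omega}, the ball
$\tr Z^2\le\eps$ has Hilbert--Schmidt volume
$(2\pi e\eps/d)^{d^2/2}2^{o(d^2)}$. The direction of a uniform point in this
ball is distributed as that of a matrix from the Gaussian unitary ensemble. For
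such a matrix, $\|Z\|/(\tr Z^2)^{1/2}\to2$ in probability~\cite{AGZ}. So $B$
fills a fraction $1-o(1)$ of the ball. Multiplying by $d^{d^2/2}$ proves the
claim for observables.

The map $Z\mapsto e^{\ii Z}$ is injective on $B$. If $Z\in B$ has eigenvalues
$z_p$, its Jacobian is
\[
\prod_{p<q}\left(\frac{\sin((z_p-z_q)/2)}{(z_p-z_q)/2}\right)^2
\ge\left(\frac{\sin3\sqrt\eps}{3\sqrt\eps}\right)^{d^2}=2^{-O(\eps)d^2}.
\]
Dividing by~\eqref{eq:Ud} proves the claim for gates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
The orbit of the matrix $X$ is the image of $\mathrm U(d)/\prod_a\mathrm U(g_a)$.
By~\eqref{eq:Ud}, this quotient has volume $(2\pi)^{f/2}\prod_aG(g_a)/G(d)$. In
an eigenbasis, the differential $K\mapsto[K,X]$ multiplies the complex entry
$K_{pq}$ by $\lambda_q-\lambda_p$. Each pair $p<q$ with distinct eigenvalues
therefore contributes $|\lambda_p-\lambda_q|^2$ to the Jacobian. Passing from
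$\Tr$ to $\tr$ contributes $d^{-f/2}$. This proves the formula for observables.

For gates, the determinant is constant along the orbit, so its tangent vectors
are $\ii XZ$ with $Z$ Hermitian and traceless. On these vectors the
metric~\eqref{eq:dist} equals $\tr Z^2$. Forgetting the phase is thus a local
isometry. It identifies $X$ with each multiple $\zeta X$ that lies in the
orbit, and there are $n_0$ of these.
\end{proof}

\section{Worst-case error in fixed dimension}\label{app:worst}

\begin{prop}
There is a constant $C_{d,k}$ such that every smooth family satisfies
$0\le Q^{\rm w}(S,\eps)-Q(S,\eps)\le C_{d,k}$ for all sufficiently small $\eps$.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:fixed}, dividing $\eps$ by a constant $t\ge1$ increases $Q$
by at most $\frac{kd^2}2\log t+o(1)$. For observables it suffices to note that
$\max_i\|\Delta_i\|\le d\sum_i\tr\Delta_i$, which gives
$Q^{\rm w}(S,\eps)\le Q(S,\eps/(kd))$.

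For gates we use the mixing method of~\cite{Campbell,Hastings,HYM}. Constants
depend only on $d,k$. Let $r$ be small and take a maximal $r$-separated subset
of $S$. Up to phases, each target is $(U_ie^{\ii Z_i})_i$, with $U$ in this
subset and each $Z_i$ a convex combination of the $2d^2$ matrices $\pm CrW_a$.
The same convex combination of the channels $\Ad_{\exp(\pm\ii CrW_a)}$ agrees
with $\Ad_{\exp(\ii Z_i)}$ to first order in $r$. Their diamond distance is
therefore at most $C'r^2$. The program stores $U$ and one random choice for
each $i$. By Theorem~\ref{thm:packing},
\[
Q^{\rm w}(S,C'r^2)\le\log\pack(S,r)+k\log(2d^2)\le Q(S,r^2/4)+1+k\log(2d^2).\qedhere
\]
\end{proof}

In particular, \eqref{eq:spectrum} holds for the diamond norm up to a term
whose bound does not depend on the spectrum.

\end{document}
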